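# The Storage Cost of Symmetric Security in $X$-Secure $T$-Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In symmetrically secure $X$-secure $T$-private information retrieval (Sym-XSTPIR), a user obtains one of $K$ messages from $N$ servers in a single round. Any $X$ servers learn nothing about the data, any $T$ servers learn nothing about the user's choice, and the user learns nothing about the other messages. We show that every such scheme, linear or not, stores on average at least $\frac{NK-T}{(N-X)(N-T)}$ message lengths per server if $N\ge X+T$, and at least $\frac{K}{N-X}+\frac{K-1}{N-T}$ if $N\le X+T$. In the limit of long messages, an explicit scheme meets these bounds whenever $X\ge1$ and $K$ reaches a threshold that is at most $N^2$, and comes within one message otherwise. Above the threshold we also find the minimum randomness, and the storage–download tradeoff at all rates up to $1/N$. Statistical security against dishonest users costs at most nine more message lengths per server. Finally, we find the capacity for $N\le X+T$, and show that for $X\ge 1$ the capacity equals $1-T/N$ exactly when $K(N-T)\le N-X$.

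## 1 Introduction

A retrieval system built on untrusted servers may need three guarantees. It is $X$-secure if the data is hidden from any $X$ servers. It is $T$-private if the index of the desired message is hidden from any $T$ servers. It is symmetrically secure [2] if the user learns only the desired message. This work asks how much storage is needed to provide all three.

Jia, Sun and Jafar [1] studied the first two guarantees together (XSTPIR). They showed that the capacity, i.e., the best ratio of message size to download, is $\frac{N-X}{NK}$ for $N\le X+T$. For $N>X+T$ it tends to $1-\frac{X+T}{N}$ as $K\to\infty$, a rate they achieved by cross subspace alignment. They also found that for $T=1$ their capacity results survive the addition of symmetric security, and they noted one side effect. At $N=X+1$ their symmetrically secure scheme stores $K^2$ message lengths per server, while their other schemes store at most $K$. They left both the storage-constrained problem and the capacity of Sym-XSTPIR open.

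Without symmetric security the minimum storage is classical. Ramp secret sharing [5] stores $K/(N-X)$ message lengths per server, and the user downloads everything. Symmetric security rules this out. For $N>X+T$, the coded scheme of Jia and Jafar [6] stores as little as $K/(N-X-T)$, and it can be made symmetrically secure with an amount of common randomness that does not grow with $K$. To our knowledge, the best available bounds for large $K$ were therefore

$$
\frac{1}{1-X/N}\ \le\ \frac{\text{minimum total storage}}{\text{size of the data}}\ \le\ \frac{1}{1-(X+T)/N}.
$$

Several neighboring problems have been studied. Without $X$-security, symmetric retrieval has capacity $1-T/N$ [3, 4], and it has also been studied for prescribed storage codes [7]. Without symmetric security, the tradeoff between storage and download is studied in [8, 9, 10]. The case $X=T=N-1$ is one-round distributed oblivious transfer [11] with all servers contacted. Blundo et al. [12] give resource bounds for that problem. The best storage bound we know of there is $K$ per server, which already follows from secret sharing.

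Our main result determines the minimum storage per server, $\alpha_{\min}$, measured in message lengths. For $X\ge1$ and $K$ at least an explicit threshold $K_0\le N^2$,

$$
\alpha_{\min}=\begin{cases}\dfrac{NK-T}{(N-X)(N-T)},& N\ge X+T,\\[3mm] \dfrac{K}{N-X}+\dfrac{K-1}{N-T},& N\le X+T.\end{cases}\tag{1}
$$

Thus neither earlier bound is tight. For $N\ge X+T$ and large $K$, the overhead is the product $(1-X/N)^{-1}(1-T/N)^{-1}$. The storage $K^2$ in [1] can be lowered to $K+\frac{K-1}{N-1}$ at the same rate, and no scheme of any rate does better. For $X=T=N-1$ the answer is $2K-1$. Further results on randomness, download, dishonest users and capacity are stated in Section 3.

*Notation:* We write $[a:b]=\{a,\dots,b\}$ and $x^+=\max(x,0)$. For $\mathcal I\subset[1:N]$, $\overline{\mathcal I}$ is its complement and $S_{\mathcal I}=(S_n)_{n\in\mathcal I}$. A variable with its index omitted, such as $W$, $S$ or $A$, denotes the whole tuple. The symbol $\sim$ denotes equality in distribution. All random variables take finitely many values, and entropies are in $q$-ary units.

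## 2 Sym-XSTPIR: Problem Statement

We use the model of [1], which concerns one retrieval in one round. Throughout, $K\ge2$, $0\le X<N$ and $1\le T<N$. The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$, where the scheme chooses $L$ and $q$. Server $n$ stores $S_n$, which includes any randomness it shares with other servers. We require $H(W\mid S)=0$ and

$$
[X\text{-Security}]\qquad I(S_{\mathcal X};W)=0\quad\text{for all }|\mathcal X|=X.\tag{2}
$$

To retrieve $W_k$, the user draws queries $Q^{[k]}=(Q_n^{[k]})_{n\in[1:N]}$ independently of $S$. Server $n$ returns $A_n^{[k]}=f_n(Q_n^{[k]},S_n)$, a string over $\mathbb F_q$ whose length is determined by its query. For all $k,k'$ we require

$$
[T\text{-Privacy}]\qquad Q^{[k]}_{\mathcal T}\sim Q^{[k']}_{\mathcal T}\quad\text{for all }|\mathcal T|=T,\tag{3}
$$

$$
[\text{Correctness}]\qquad H(W_k\mid A^{[k]},Q^{[k]})=0,\tag{4}
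$$

$$
[\text{Sym-Security}]\qquad I(W;A^{[k]}\mid W_k,Q^{[k]})=0.\tag{5}
$$

Let $D_n$ be the expected length of the answer of Server $n$. By (3), it does not depend on $k$. The storage, download and randomness costs are

$$
\alpha=\frac{\sum_nH(S_n)}{NL},\qquad \beta=\frac{\sum_nD_n}{NL},\qquad \rho=\frac{H(S\mid W)}{L}.
$$

Given costs are *achievable* if, for every $\epsilon>0$, some scheme exceeds each of them by at most $\epsilon$. Conditions (2)–(5) must always hold exactly. The least achievable $\alpha$ is $\alpha_{\min}$. The rate is $R=1/(N\beta)$, and its supremum is the capacity $C_{\rm Sym}$.

## 3 Storage Cost of Sym-XSTPIR: Results and Observations

### 3.1 Results

Define

$$
M=(N-X-T)^+,\qquad t=\min(T,N-X),\qquad \mu=\min(X,N-T),
$$

so that $t+M=N-X$ and $\mu+M=N-T$. Also define

$$
e_0=\frac{K-1}{N-T},\qquad \beta_0=\frac{1+\mu e_0}{N-X},\qquad \alpha_0=\beta_0+e_0,\qquad \rho_0=X\beta_0+\mu e_0 .
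$$

Then $\alpha_0$ is the right side of (1), and

$$
(N-X)\beta_0+Me_0=t\beta_0+M\alpha_0=K,\qquad (N-X)\alpha_0=K+te_0.\tag{6}
$$

We begin with the converse.

**Theorem 1.** *Every Sym-XSTPIR scheme satisfies*

$$
\alpha\ge\alpha_0,\qquad \rho\ge\rho_0,\qquad t\beta+M\alpha\ge K .
$$

The proof is in Section 4. The last inequality does not use symmetric security. It extends Tian's bound for $X=0$, $T=1$ [8], and the bound of [1] for $N\le X+T$.

The first inequality comes from splitting each server's storage into the part that its answer reveals and the part that it withholds. Privacy and $X$-security force the two parts to be large in a weighted sum. Privacy and symmetric security force the withheld part to be large by itself.

Our main theorem shows that these bounds are tight. For $X\ge1$, the condition $\beta_0\ge1$ is equivalent to

$$
K\ \ge\ K_0:=1+(N-X-1)\max\Big(1,\frac{N-T}{X}\Big).
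$$

**Theorem 2.** *Let $X\ge1$ and $K\ge K_0$. Then $(\alpha_0,\beta_0,\rho_0)$ is achievable, so storage and randomness are minimized together. A pair $(\alpha,\beta)$ with $\beta\ge1$ is achievable if and only if*

$$
\alpha\ge\alpha_0\quad\text{and}\quad t\beta+M\alpha\ge K.\tag{7}
$$

*If also $N\le X+T$, these are all the achievable pairs.*

*If instead $X=0$ or $K<K_0$, then $\alpha_0\le\alpha_{\min}\le 1+e_0<\alpha_0+1$.*

The proof, in Section 5, gives an explicit scheme over any field with $q\ge N$. Some condition on $K$ is necessary: for $T=N-1$ and $X\ge1$, formula (1) fails for every $K<K_0$ (Section 4.3).

**Corollary 1.** *For all $N,X,T$,*

$$
\lim_{K\to\infty}\frac{N\alpha_{\min}}{K}=\begin{cases}\dfrac1{1-X/N}\cdot\dfrac1{1-T/N},&N\ge X+T,\\[3mm]\dfrac1{1-X/N}+\dfrac1{1-T/N},&N\le X+T.\end{cases}
$$

Condition (5) concerns a user who follows the protocol. The next theorem, proved in Section 6, shows that the same limit holds if we also require statistical security against arbitrary queries.

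**Theorem 3.** *For all $N,K,X,T$ and every odd prime power $q\ge N$, there is a scheme satisfying (2)–(5) with $\alpha\le\alpha_0+9$ and the following property. For every tuple of queries, honest or not, there is an index $k$ such that, for every value of $W$, the distribution of the answers is within total variation distance $2(K+N)/q$ of a distribution that depends on $W$ only through $W_k$.*

Our last theorem, proved in Section 7, concerns capacity with unconstrained storage.

**Theorem 4.** *If $N\le X+T$ or $K(N-T)\le N-X$, then*

$$
C_{\rm Sym}=\min\Big(\frac{N-X}{NK},\ 1-\frac TN\Big).\tag{8}
$$

*If $1\le X\le T$ and $N\ge X+T$, then*

$$
C_{\rm Sym}\le\frac{(N-T)^2+X(T-X)/(K-1)}{N(N-T+X)}.\tag{9}
$$

*Consequently, for $X\ge1$, $C_{\rm Sym}=1-T/N$ if and only if $K(N-T)\le N-X$.*

The last statement says exactly when $X$-security can be added to symmetric retrieval at no loss of rate. It does not follow from the earlier upper bounds. For $(N,K,X,T)=(6,2,1,3)$, the bound of [1] is $25/48$ and that of [4] is $1/2$, while (9) gives $11/24$.

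### 3.2 Observations

#### 3.2.1 Why the Overheads Multiply

Take $N\ge X+T$ and ignore terms that do not grow with $K$. Disperse a partly encrypted copy of the data with an $(N,N-T)$ Reed–Solomon code. This costs $K/(N-T)$ per server and leaves just enough redundancy for $T$-private retrieval.

Any $X$ servers see only $XK/(N-T)$ coded symbols, so a one-time pad of that length is enough. Ramp sharing the pad brings the cost per server to

$$
\frac K{N-T}+\frac{XK}{(N-T)(N-X)}=\frac{NK}{(N-X)(N-T)}.
$$

The pad is independent of the data, so the user may download all of it. This layout is an information theoretic relative of Krawczyk's short secret sharing [13].

#### 3.2.2 Minimum Storage Forces Noise to Be Decoded

One lesson of [1] is that aligning the storage noise gives a better rate than decoding it. At minimum storage, decoding is unavoidable. Section 4.3 shows that every scheme satisfies

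$$
H(S\mid W,A^{[k]},Q^{[k]})\le\frac{N(N-X)}{t}(\alpha-\alpha_0)L.\tag{10}
$$

So at $\alpha=\alpha_0$, the answers and the messages determine all the noise in the system.

Theorem 2 gives the resulting download. Let $X\ge1$, $N>X+T$ and $K\ge K_0$. Then the least download at storage $\alpha$ is

$$
\beta=\frac{K-(N-X-T)\alpha}{T},\qquad \alpha_0\le\alpha\le\frac{K-T}{N-X-T}.
$$

At $\alpha=\alpha_0$ this grows linearly in $K$. Without symmetric security the same line continues down to the ramp sharing point $\alpha=\beta=K/(N-X)$. Symmetric security cuts it off at $\alpha_0$.

For example, when $N=X+T+1$, cross subspace alignment has rate $1/N$ and storage $K$. For $K\ge K_0$, the optimal storage at that rate is $K-T$.

#### 3.2.3 Symmetric Security for $T\le X$

For schemes with linear decoding, the robustness observed in [1] for $T=1$ extends to all $T\le X$. Call a scheme *linearly decodable* if the desired message equals $\mathbf DA$, where $A$ is the vector of all answer symbols and the matrix $\mathbf D$ is determined by the desired index and the queries.

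**Corollary 2.** *If $T\le X$, every linearly decodable scheme satisfying (2)–(4) can be made to satisfy (5) as well, with more storage but the same download.*

This follows from the lemma behind Theorem 4 and is proved in Section 7.1.

## 4 Proof of Theorem 1

Write $Q=Q^{[1]}$ and $A=A^{[1]}$. We need three lemmas. The first is standard; compare [1, Lemmas 1 and 2].

**Lemma 1.** *If $|\mathcal T|\le T$ and $O$ is a function of $S$, then $H(A^{[k]}_{\mathcal T},O\mid Q^{[k]})$ does not depend on $k$.*

*Proof:* The queries are independent of $S$. So this entropy is the expectation of a fixed function of $Q^{[k]}_{\mathcal T}$, and (3) applies. $\square$

The second is the idea behind [8, Theorem 1].

**Lemma 2.** *If $|\mathcal T|\le T$, then $H(W\mid A_{\mathcal T},S_{\overline{\mathcal T}},Q)=0$.*

*Proof:* Fix a value of $Q$ and an index $k$. By (3), some possible value of $Q^{[k]}$ agrees with it on $\mathcal T$. The answers to this second tuple can be computed from $A_{\mathcal T}$ and $S_{\overline{\mathcal T}}$. Since queries are independent of storage, (4) says that these answers determine $W_k$ for every possible value of $S$. $\square$

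The third is the converse argument for symmetric retrieval [3, 4], with its slack retained.

**Lemma 3.** *If $|\mathcal T|=T$, then*

$$
0\le H(A_{\overline{\mathcal T}}\mid A_{\mathcal T},W_1,Q)\le\sum_{n\notin\mathcal T}H(A_n\mid Q)-L.
$$

*Proof:* By Lemma 1, (5) and the independence of the messages,

$$
I(W_1;A_{\mathcal T}\mid Q)=I(W_1;A^{[2]}_{\mathcal T}\mid Q^{[2]})\le I(W_1;A^{[2]},W_2\mid Q^{[2]})=0.
$$

Hence $I(W_1;A_{\overline{\mathcal T}}\mid A_{\mathcal T},Q)=L$ by (4). Subtract this from $H(A_{\overline{\mathcal T}}\mid A_{\mathcal T},Q)\le\sum_{n\notin\mathcal T}H(A_n\mid Q)$. $\square$

### 4.1 Storage

Define the revealed and withheld parts of the storage by

$$
b=\frac1{NL}\sum_nH(A_n\mid Q),\qquad e=\frac1{NL}\sum_nH(S_n\mid A_n,Q).
$$

Then $b\le\beta$. Also $\alpha=b+e$, because $S_n$ is independent of $Q$ and $A_n$ is a function of $(S_n,Q)$.

For $|\mathcal T|=T$, conditions (4) and (5) and Lemma 2 give

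$$
\begin{aligned}
(K-1)L=H(W\mid A,Q)&=I(W;S_{\overline{\mathcal T}}\mid A,Q)\\
&\le H(S_{\overline{\mathcal T}}\mid A,Q)\le\sum_{n\notin\mathcal T}H(S_n\mid A_n,Q).
\end{aligned}\tag{11}
$$

Averaging over $\mathcal T$ yields $e\ge e_0$.

Next, partition the servers into sets $\mathcal X,\mathcal T,\mathcal M$ of sizes $X,t,M$. By (2) and Lemma 2,

$$
\begin{aligned}
KL=H(W\mid S_{\mathcal X},Q)&\le H(A_{\mathcal T},S_{\mathcal M}\mid S_{\mathcal X},Q)\\
&\le\sum_{n\in\mathcal T}H(A_n\mid Q)+\sum_{n\in\mathcal M}H(S_n).
\end{aligned}\tag{12}
$$

Averaging over partitions yields $tb+M\alpha\ge K$, and so $t\beta+M\alpha\ge K$. Substituting $b=\alpha-e$ and using (6), we obtain

$$
(N-X)\alpha\ \ge\ K+te\ =\ (N-X)\alpha_0+t(e-e_0).\tag{13}
$$

Therefore $\alpha\ge\alpha_0$.

### 4.2 Randomness

Assume $X\ge1$, since otherwise $\rho_0=0$. Let $\bar H$ denote entropy conditioned on $Q$, divided by $L$, and averaged over all $N!$ relabelings of the servers. Put

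$$
a_j=\bar H(A_j\mid A_{[1:j-1]}),\qquad c_j=\bar H(S_j\mid S_{[1:j-1]},A).
$$

Both sequences are nonincreasing, by symmetry and because conditioning cannot increase entropy. Let $a$ and $c$ be the means of their first $X$ terms. By (2), $H(S\mid W)\ge H(S_{\mathcal X})$ whenever $|\mathcal X|=X$. Hence

$$
\rho\ge\bar H(A_{[1:X]})+\bar H(S_{[1:X]}\mid A_{[1:X]})\ge X(a+c).
$$

By (11), $\sum_{j\le N-T}c_j\ge K-1$. By the first line of (12),

$$
K\le\bar H(A_{[X+1:N]},S_{[X+1:X+M]}\mid S_{[1:X]})\le\sum_{j=X+1}^Na_j+\sum_{j=X+1}^{X+M}c_j\le(N-X)a+Mc .
$$

If $X\le N-T$, then $c\ge e_0$. So $(N-X)(a+c)\ge K+te_0$, and $\rho\ge X\alpha_0=\rho_0$.

If $X>N-T$, then $M=0$, so $a\ge\beta_0$. Also $Xc\ge K-1=\mu e_0$, and again $\rho\ge\rho_0$. This proves Theorem 1. $\square$

### 4.3 Two Consequences

By (11), the average of $H(S_{\overline{\mathcal T}}\mid W,A,Q)$ over $|\mathcal T|=T$ is at most $(N-T)(e-e_0)L$. Han's inequality gives $H(S\mid W,A,Q)\le N(e-e_0)L$. Together with (13) this proves (10), since the choice $k=1$ was arbitrary.

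Averaging Lemma 3 over $\mathcal T$ gives

$$
\beta\ge b\ge\frac1{N-T}.\tag{14}
$$

For $T=N-1$ it follows that $\alpha\ge1+e_0$, which exceeds $\alpha_0$ whenever $\beta_0<1$.

## 5 Proof of Theorem 2

The theorem follows from one construction.

**Lemma 4.** *If $\beta\ge1$, $e\ge e_0$ and $(N-X)\beta+Me\ge K$, then the costs*

$$
\big(\beta+e,\ \ \beta,\ \ N\beta+(N-T)e-K\big)
$$

*are achievable.*

Suppose $\beta_0\ge1$. By (6), the choice $(\beta,e)=(\beta_0,e_0)$ gives $(\alpha_0,\beta_0,\rho_0)$. This covers all pairs in (7) with $\beta\ge\beta_0$. For a pair in (7) with $1\le\beta<\beta_0$, take $e=\alpha-\beta>e_0$ and note that $(N-X)\beta+Me=t\beta+M\alpha$. Theorem 1 shows that (7) is necessary. For $N\le X+T$ it also forces $\beta\ge\beta_0\ge1$.

If $X=0$ or $K<K_0$, then $0<\beta_0<1$, and we take $(\beta,e)=(1,e_0)$.

It remains to prove Lemma 4. We follow the layout of Section 3.2.1 with one addition. The servers need masks to hide their individual answers from the user, and to meet the bound exactly these masks must also serve as part of the pad. Direct reuse can leak information (Section 5.3), so we reuse them with a delay of one symbol. We also store differences of messages, a device that appears in [9, 11].

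### 5.1 The Scheme

After increasing $\beta$ and $e$ slightly, we may assume that they are rational. Choose $m\ge1$ so that $p=(\beta-1)m$ and $s=em$ are integers. Then

$$
(N-T)s\ge(K-1)m,\qquad (N-X)(m+p)+Ms\ge Km.\tag{15}
$$

Fix distinct $x_1,\dots,x_N\in\mathbb F_q$ and an integer $\ell\ge1$. We work over the ring

$$
\mathcal R=\mathbb F_q[z]/(z^{\ell+1}),
$$

in which multiplication by $z$ is the delay. A square matrix over $\mathcal R$ is invertible if it is invertible modulo $z$, since its determinant is then a unit. Hence a matrix with full row rank modulo $z$ defines a surjective map.

Let $L=m\ell$. Represent $W_k$ by a vector $\widetilde W_k\in\mathcal R^m$ whose coefficients of $z,\dots,z^\ell$ are the message symbols and whose constant terms are fresh uniform noise.

**Pad.** Draw $V_1,\dots,V_N\in\mathcal R^m$ uniformly subject to $\sum_nV_n=\widetilde W_1$. Draw $U_1,\dots,U_N\in\mathcal R^p$ uniformly and independently. Set

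$$
\widehat V_j=\sum_nx_n^jV_n,\qquad \widehat U_j=\sum_nx_n^jU_n,\qquad j\in[0:N-X-1].
$$

Let $P$ be the vector

$$
(z\widehat V_1,\dots,z\widehat V_{N-X-1},\ \widehat U_0,\dots,\widehat U_{N-X-1}),
$$

truncated or extended by zeros to length $(K-1)m$. By (15), at most $Ms$ zeros are appended. Split $P$ into blocks $P_2,\dots,P_K$ of length $m$, and put $P_1=0$. There are fixed matrices $\Gamma_{kn},\Lambda_{kn}$ over $\mathbb F_q$, equal to zero for $k=1$, such that

$$
P_k=\sum_n(z\Gamma_{kn}V_n+\Lambda_{kn}U_n).
$$

**Ciphertext.** Put $C_k=\widetilde W_k-\widetilde W_1-P_k$, so that $C_1=0$. Let

$$
Y=(Z,C_2,\dots,C_K)\in\mathcal R^{(N-T)s},
$$

where $Z$ is fresh uniform noise. Its length is nonnegative by (15). Let $E_k$ be the matrix that selects $C_k$ from $Y$, with $E_1=0$. Then

$$
\widetilde W_k=\sum_n(I+z\Gamma_{kn})V_n+\sum_n\Lambda_{kn}U_n+E_kY.\tag{16}
$$

By (16), the map from $(\widetilde W,V_{[1:N-1]},U,Z)$ to $(V,U,Y)$ is a bijection. Therefore $(V,U,Y)$ is uniformly distributed.

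Split $Y$ into blocks $Y_0,\dots,Y_{N-T-1}$ of length $s$, and define the matrix $G_n$ by $G_nY=\sum_jx_n^jY_j$. Any $N-T$ of the $G_n$ stack into an invertible block Vandermonde matrix.

**Retrieval.** To retrieve $W_\theta$, the user draws $B_1,\dots,B_N\in\mathcal R^{m\times s}$ uniformly subject to

$$
\sum_nB_nG_n=E_\theta.\tag{17}
$$

The storage, queries and answers are as follows.

| | Server $n$ |
|---|---|
| Storage | $V_n,\quad U_n,\quad G_nY$ |
| Query | $Q_n=(I+z\Gamma_{\theta n})^{-1}B_n$ |
| Answer | $V_n'=V_n+Q_nG_nY,\quad U_n$ |

### 5.2 Verification

*Correctness.* By (16) and (17),

$$
\sum_n(I+z\Gamma_{\theta n})V_n'+\sum_n\Lambda_{\theta n}U_n=\widetilde W_\theta.
$$

*Privacy.* For $|\mathcal T|=T$, each value of $B_{\mathcal T}$ extends to exactly one solution of (17). So $B_{\mathcal T}$ is uniform, and hence $Q_{\mathcal T}$ is uniform for every $\theta$.

*Symmetric security.* Fix $\theta$ and the queries. The map $(V,U,Y)\mapsto(V',U,Y)$ is a bijection, so $Y$ is uniform given the answers. Substituting $V_n=V_n'-Q_nG_nY$ in (16) gives

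$$
\widetilde W_k=(\text{a function of the answers})+\Big(E_k-\sum_n(I+z\Gamma_{kn})Q_nG_n\Big)Y.
$$

Modulo $z$ we have $Q_n\equiv B_n$. By (17), the matrix in parentheses is therefore $E_k-E_\theta$ modulo $z$, whichever queries were drawn.

Since $C_1=0$, the differences $(C_k-C_\theta)_{k\ne\theta}$ are an invertible function of $(C_2,\dots,C_K)$. So the matrices $E_k-E_\theta$, $k\ne\theta$, stack into a matrix of full row rank. It follows that, given the answers, $(\widetilde W_k)_{k\ne\theta}$ is a surjective affine function of $Y$, and hence uniform. The answers determine $W_\theta$, so (5) holds.

*$X$-security.* Fix a value of $S_{\mathcal X}$, where $|\mathcal X|=X$, and put

$$
\Delta=(\widetilde W_k-\widetilde W_1)_{k\in[2:K]}=(C_2,\dots,C_K)+P.
$$

The messages are in bijection with the coefficients of $z,\dots,z^\ell$ in $(\widetilde W_1,\Delta)$. We show in two steps that these coefficients are jointly uniform.

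First consider the entries of $\Delta$ at which $P$ has an appended zero. There are none if $M=0$. If $M>0$, they are among the last $Ms$ entries of $Y$, which form $Y_X,\dots,Y_{N-T-1}$. For each value of these blocks, $(G_nY)_{n\in\mathcal X}$ is a bijective function of $Y_0,\dots,Y_{X-1}$. So these blocks are independent of $S_{\mathcal X}$ and remain uniform.

Now condition on all of $Y$ as well. The vectors $(V_n,U_n)_{n\notin\mathcal X}$ are still uniform. By the Vandermonde property, so are $(\widehat V_j,\widehat U_j)_{j\in[0:N-X-1]}$. We have $\widetilde W_1=\widehat V_0$. Each remaining entry of $\Delta$ is a constant plus its own entry of some $z\widehat V_j$ with $j\ge1$, or of some $\widehat U_j$. The coefficients of $z,\dots,z^\ell$ in $z\widehat V_j$ are those of $1,\dots,z^{\ell-1}$ in $\widehat V_j$. So all remaining coefficients are independent and uniform, and (2) holds.

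*Costs.* Each server stores $(m+p+s)(\ell+1)$ field symbols and sends $(m+p)(\ell+1)$. Moreover,

$$
H(S\mid W)=\big(N(m+p)+(N-T)s\big)(\ell+1)-Km\ell.
$$

Dividing by $L=m\ell$ and letting $\ell\to\infty$ proves Lemma 4, and with it Theorem 2. $\square$

### 5.3 Example: $(X=1)$ Secure, $(T=1)$ Private Scheme with $N=K=3$

Here $K_0=3$, $m=s=1$ and $p=0$. We have $V_1+V_2+V_3=\widetilde W_1$ and

$$
Y_0=\widetilde W_2-\widetilde W_1-z\sum_nx_nV_n,\qquad Y_1=\widetilde W_3-\widetilde W_1.
$$

Server $n$ stores $V_n$ and $Y_0+x_nY_1$, and returns $A_n=V_n+Q_n(Y_0+x_nY_1)$.

| $\theta$ | $(\sum_nB_n,\ \sum_nx_nB_n)$ | $Q_n$ | $\widetilde W_\theta$ |
|---|---|---|---|
| 1 | $(0,0)$ | $B_n$ | $\sum_nA_n$ |
| 2 | $(1,0)$ | $B_n/(1+zx_n)$ | $\sum_n(1+zx_n)A_n$ |
| 3 | $(0,1)$ | $B_n$ | $\sum_nA_n$ |

The storage tends to $\alpha_0=2$ and the rate to $1/3$.

To see why the delay matters, replace $z$ by $1$ in these formulas. A user with $\theta=3$ could then compute

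$$
\sum_nx_nA_n=\widetilde W_2-\widetilde W_1+\Big(\sum_nx_n^2B_n\Big)(\widetilde W_3-\widetilde W_1),
$$

in violation of (5).

### 5.4 Example: $N=X+1$ Servers

Here $P$ contains no term $z\widehat V_j$, so no delay is needed. We may take $\mathcal R=\mathbb F_q$ and $\widetilde W_k=W_k$, with

$$
m=N-T,\qquad p=(K-1)m,\qquad s=K-1.
$$

For every $K$ and $T$, the rate is exactly the capacity $1/(NK)$, and the storage is exactly $\alpha_0=K+\frac{K-1}{N-T}$. For $T=1$ this replaces the storage $K^2$ in [1]. For $T=N-1$ the storage is $2K-1$ and the randomness is $NK-1$, both optimal.

## 6 Proof of Theorem 3

As in [2], we disclose the retrieved symbol only if the queries are valid. The validity test is a univariate form of the unit vector test in [15]. It is evaluated by a standard randomized encoding of a product; see [16].

**Storage.** Let $L=1$, and put

$$
s=\Big\lceil\frac K{N-T}\Big\rceil,\qquad p=\Big\lceil\frac{\mu K}{(N-X)(N-T)}\Big\rceil,\qquad J=(N-T)s<K+N.
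$$

Then $(N-X)p+Ms\ge K$. Work over $\mathbb F_q$, with $U_n$, $\widehat U_j$ and $G_n$ as in Section 5. Let $P$ be $(\widehat U_0,\dots,\widehat U_{N-X-1})$, truncated or extended by zeros to length $K$. Put $Y=(Z,W-P)\in\mathbb F_q^J$, where $Z$ is uniform noise.

Draw independent uniform $\gamma,\xi,r_1,r_2\in\mathbb F_q$, and set $\eta=r_2+r_1\xi$. Draw $h_1,\dots,h_N\in\mathbb F_q^3$ uniformly subject to $\sum_nh_n=(r_1,r_2,-r_1r_2)$. Server $n$ stores

$$
U_n,\quad G_nY,\quad \gamma,\quad \xi,\quad \eta,\quad h_n .
$$

Before rounding, $s+p$ equals

$$
\alpha_0+\frac1{N-T}+\frac{\mu-(N-T)}{(N-X)(N-T)}\le\alpha_0+1.
$$

So each server stores $s+p+6\le\alpha_0+9$ symbols.

**Retrieval.** The queries are row vectors $Q_n\in\mathbb F_q^s$. Put $v=\sum_nQ_nG_n$. An honest user draws the queries uniformly subject to $v$ being the unit vector that selects the entry $W_\theta-P_\theta$ of $Y$.

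Identify a row vector $u\in\mathbb F_q^J$ with the polynomial $u(x)=\sum_{i=1}^Ju_ix^i$. Server $n$ computes $y_n=(Q_nG_n)(\gamma)$ and $y_n'=(Q_nG_n)(\gamma^2)$. It returns $U_n$ and the triple

$$
\big(y_n,\ \ \xi y_n,\ \ Q_nG_nY-\xi y_n'-\eta y_n\big)+h_n .
$$

Let $(c_1,c_2,c_3)$ be the sum of the $N$ triples. Then $c_1=v(\gamma)+r_1$ and $c_2=\xi v(\gamma)+r_2$. Expanding their product gives

$$
o:=c_1c_2+c_3=vY+\xi\big(v(\gamma)^2-v(\gamma^2)\big).\tag{18}
$$

An honest user thus obtains $o=W_\theta-P_\theta$, and computes $P_\theta$ from $U$.

**Privacy and $X$-security.** Privacy follows as in Section 5.2. The variables $\gamma,\xi,\eta,h$ are independent of $(W,U,Z)$, so they do not affect $X$-security. The pair $(U,Y)$ is uniform. The unpadded entries of $W$ are among the last $Ms$ entries of $Y$, so they are uniform given $S_{\mathcal X}$. Given also $Y$, the $\widehat U_j$ are uniform, and hence so are the other entries of $W$.

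**Arbitrary queries.** Fix any queries. Given all variables other than $h$, the returned triples are uniform subject to their sum. The pair $(c_1,c_2)$ is uniform and independent of $(W,U,Z,\gamma,\xi)$, and $c_3=o-c_1c_2$. So the answers can be sampled from $(U,o)$ alone. Recall that $(U,Z)$ is independent of $W$.

Suppose $v$ is zero or a unit vector. Then $o=vY$ is zero, an entry of $Z$, or $W_k-P_k$ for a single $k$. The distribution of the answers then depends on at most one message. In particular, (5) holds exactly.

For any other $v$, the polynomial $v(x)^2-v(x^2)$ is nonzero:

- If $v(x)=cx^i$ with $c\notin\{0,1\}$, it equals $(c^2-c)x^{2i}$.
- If $i>j$ are the two largest exponents in $v$, its coefficient of $x^{i+j}$ is $2v_iv_j$, which is nonzero because $q$ is odd.

This polynomial has degree at most $2J$, so it vanishes at $\gamma$ with probability at most $2J/q$. For every other $\gamma$, the factor $\xi$ in (18) makes $o$ uniform and independent of $(W,U)$. The answers are therefore within distance $2J/q$ of a distribution that does not depend on $W$. $\square$

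## 7 Proof of Theorem 4

### 7.1 Achievability

Masking the answers with common randomness that the decoder cancels is standard [3, 4, 18]. Here the decoder depends on the desired index, so the user must describe the mask without revealing the decoder. We do this with a random invertible matrix, as in [17].

**Lemma 5.** *Suppose a linearly decodable scheme satisfies (2)–(4), and in every decoding matrix $\mathbf D$ the columns belonging to any $N-T$ servers have rank $L$. Then there is a scheme satisfying (2)–(5) with the same download.*

*Proof:* Let $J$ be the largest total number of answer symbols. Give all servers the same independent uniform $Z\in\mathbb F_q^J$.

After drawing the original queries, the user picks a matrix $\mathbf F$ with $J$ columns whose column space is $\ker\mathbf D$, and a uniformly random invertible $J\times J$ matrix $\Pi$. Let $\mathbf F_n$ consist of the rows of $\mathbf F$ that belong to Server $n$. This server also receives $\mathbf F_n\Pi$, and adds $\mathbf F_n\Pi Z$ to its answer.

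Given the queries and the original storage, the new answer vector is uniform on $\{a:\mathbf Da=W_\theta\}$. This gives (4) and (5), and (2) is unaffected.

By the rank hypothesis, $\ker\mathbf D$ projects onto the coordinates of any set $\mathcal T$ of $T$ servers. So $\mathbf F_{\mathcal T}$ has full row rank, and $\mathbf F_{\mathcal T}\Pi$ is uniform among the full row rank matrices of its size. That size is determined by the original queries to $\mathcal T$, so (3) holds. $\square$

*Proof of Corollary 2:* Suppose the rank hypothesis fails for some queries and some $\mathcal T$. Then there is a nonzero row vector $u$ such that $u\mathbf D$ is supported on the servers in $\mathcal T$. Hence $uW_\theta$ is a function of $S_{\mathcal T}$, which contradicts (2) when $T\le X$. $\square$

Now choose integers $d,L$ with

$$
\frac dL=\max\Big(\frac K{N-X},\frac1{N-T}\Big).
$$

Let $\mathbf C$ be a $KL\times Nd$ Cauchy matrix over a large enough field. All its square submatrices are invertible. Draw $U\in\mathbb F_q^{Nd}$ uniformly subject to $\mathbf CU=W$, and store $d$ entries at each server.

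The vector $U$ is uniform, and the columns of any $N-X$ servers have rank $KL$. So the storage is $X$-secure. Let the user download everything and decode with the $L$ rows of $\mathbf C$ that give $W_\theta$. Since $(N-T)d\ge L$, Lemma 5 applies. The rate on the right of (8) is therefore achievable for all parameters.

### 7.2 Converse

By (14), $C_{\rm Sym}\le1-T/N$. This is the minimum in (8) when $K(N-T)\le N-X$. When $N\le X+T$, Theorem 1 also gives $\beta\ge K/(N-X)$. This proves (8).

Now let $1\le X\le T$ and $N\ge X+T$. Choose $\mathcal X\subset\mathcal T$ of sizes $X$ and $T$. Put $\mathcal J=\mathcal T\setminus\mathcal X$ and $O=(S_{\mathcal X},W_1)$. For each $k\ge2$ there is a set $\mathcal Y\subset\overline{\mathcal T}$ of size $X$ such that

$$
\begin{aligned}
H(W_k\mid O,A_{\mathcal J},Q)&=H(W_k\mid O,A^{[k]}_{\mathcal J},Q^{[k]})&&\text{(Lemma 1)}\\
&\le H(A^{[k]}_{\overline{\mathcal T}}\mid O,A^{[k]}_{\mathcal J},Q^{[k]})&&\text{(correctness)}\\
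&\le\tfrac{N-T}X\,H(A^{[k]}_{\mathcal Y}\mid O,A^{[k]}_{\mathcal J},Q^{[k]})&&\text{(Han's inequality)}\\
&=\tfrac{N-T}X\,H(A_{\mathcal Y}\mid O,A_{\mathcal J},Q)&&\text{(Lemma 1, as }|\mathcal J\cup\mathcal Y|=T)\\
&\le\tfrac{N-T}X\,H(A_{\overline{\mathcal T}}\mid A_{\mathcal T},W_1,Q)&&(O,Q\text{ determine }A_{\mathcal X})\\
&\le\tfrac{N-T}X\Big(\sum_{n\notin\mathcal T}D_n-L\Big)&&\text{(Lemma 3).}
\end{aligned}
$$

By (2),

$$
(K-1)L=H(W\mid O,Q)\le\sum_{n\in\mathcal J}D_n+\sum_{k=2}^KH(W_k\mid O,A_{\mathcal J},Q).
$$

Combining the two bounds and averaging over $(\mathcal X,\mathcal T)$ gives

$$
K-1\le(T-X)\beta+(K-1)\frac{N-T}{X}\big((N-T)\beta-1\big),
$$

which rearranges to (9).

Finally, let $X\ge1$ and $K(N-T)>N-X$. We show that $C_{\rm Sym}<1-T/N$.

- If $N\le X+T$, this follows from (8).
- If $N>X+T$ and $X\le T$, it follows from (9), because $(T-X)/(K-1)<N-T$.
- If $N>X+T$ and $X>T$, the scheme is also $T$-secure. Then (9), with $X$ replaced by $T$, gives $C_{\rm Sym}\le(1-T/N)^2$. $\square$

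## 8 Conclusion

In several settings symmetric security costs no download. Its cost in storage is given by (1), exactly for $X\ge1$ and $K\ge K_0$, and to within one message otherwise. For $N\ge X+T$ and large $K$, the overheads of security and privacy multiply. A scheme of minimum storage must expose its noise to the user instead of aligning it.

Three questions are not settled here. The first is the exact minimum storage for $K<K_0$ or $X=0$ in general. The second is the storage needed at rates above $1/N$. The third is the capacity at finite $K$ when $X\ge1$, $N>X+T$ and $K(N-T)>N-X$.
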